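# On artificial bounds for row-sufficient complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani and Martínez proved that large artificial bounds create no false solutions in a solvable linear complementarity problem with a column-sufficient matrix. They also gave a row-sufficient problem for which a cube does create them. We show that in general this failure cannot be repaired by choosing other upper bounds, or by using sparse inequalities with nonnegative coefficients. We exhibit a solvable row-sufficient problem in six variables for which every box $[0,b]$ has false solutions. For every $n$, we prove that there is a solvable row-sufficient problem in $n$ variables for which any compactification by linear inequalities with nonnegative coefficients has false solutions, unless some inequality involves at least $\gamma n$ variables. Here $\gamma>0$ is an absolute constant. The order is optimal, since one inequality involving all the variables always suffices.

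**Keywords.** Linear complementarity problem, row-sufficient matrices, compactification, artificial bounds, Kashin's theorem.

**AMS:** 90C33, 52B12

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(y)=My+q$. The *linear complementarity problem* (LCP) asks for $y$ such that

$$y\ge0,\qquad F(y)\ge0,\qquad \langle F(y),y\rangle=0. \tag{1}$$

It is the case $C=\mathbb R^n_+$ of the variational inequality problem VIP($C$), which asks for $y\in C$ with

$$\langle F(y),y'-y\rangle\ge0\quad\forall\, y'\in C. \tag{2}$$

Methods that need a compact domain add artificial constraints to the orthant. Let $e$ denote a vector of ones. We call a *truncation* any set

$$C=\{y\in\mathbb R^n\mid y\ge0,\ Dy\le e\}, \tag{3}$$

where the matrix $D$ has nonnegative entries and no zero column. The number of rows of $D$ is arbitrary. The *width* of (3) is the largest number of nonzero entries in a row of $D$. The truncations of width one are the boxes $[0,b]$ with $b>0$. A simplex has width $n$, and products of simplices lie in between.

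By linear programming duality, a point $y$ of (3) solves VIP($C$) if and only if there is a multiplier $\mu\ge0$, vanishing on the inactive rows, such that

$$F(y)+D^T\mu\ge0,\qquad\langle F(y)+D^T\mu,\,y\rangle=0. \tag{4}$$

A solution of VIP($C$) is *spurious* if it does not solve (1). We say that $C$ is *exact* if there are no spurious solutions.

Following [8], $M$ is *column-sufficient* if the inequalities $y_i[My]_i\le0$, $i=1,\dots,n$, can hold simultaneously only when all of them are equalities. It is *row-sufficient* if $M^T$ is column-sufficient.

Andreani and Martínez [3] solve unbounded complementarity problems in two steps. They truncate the domain to a box, and then minimize a smooth function with bounded level sets. For a solvable LCP, column-sufficiency makes every large enough box exact, and row-sufficiency makes every stationary point a solution of the truncated problem. To show that row-sufficiency does not justify the first step, they take $F(y)=(0,\,y_2-3y_1)$, which has spurious solutions in the square $[0,2]^2$.

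In that example, however, the box $[0,L]\times[0,4L]$ is exact for every $L>0$. One may therefore hope to remove column-sufficiency from the procedure by adapting the bounds to the data. Failing that, one may hope that constraints on a few variables at a time will do. We show that neither is possible in general.

In Section 2 we introduce a family of row-sufficient problems and give a member of order six that has no exact box $[0,b]$. Section 3 contains the main result: the family includes problems whose exact truncations all have width proportional to $n$. In Section 4 we prove matching upper bounds. Related work and the limits of the results are discussed in Section 5.

## 2 A problem without exact upper bounds

Let $A\in\mathbb R^{N\times N}$ be positive definite, not necessarily symmetric. We write $n=2N$ and $y=(x,z)$, and denote by LCP($A$) the problem (1) with

$$M_A=\begin{bmatrix}0&-I\\ A&I\end{bmatrix},\qquad q=0,\qquad\text{so that}\quad F(x,z)=(-z,\;Ax+z). \tag{5}$$

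The origin is a solution at which no artificial constraint of (3) is active. In particular, Assumption 2 of [3] holds for every box $[0,b]$.

**Lemma 1.**

*(a) $M_A$ is row-sufficient.*

*(b) The solutions of LCP($A$) are the points $(x,0)$ with $x\ge0$ and $Ax\ge0$.*

*(c) Let $C=X\times[0,b']$, where $X\subset\mathbb R^N_+$ is closed and convex and $b'>0$. Then $(x,z)\in C$ solves VIP($C$) if and only if $x$ maximizes $\langle z,\cdot\rangle$ on $X$ and*

$$z_j=\min\{b'_j,\ \max\{0,-[Ax]_j\}\},\qquad j=1,\dots,N. \tag{6}$$

*Such a solution is spurious if and only if $z\ne0$.*

*Proof.* We have $M_A^T(u,v)=(A^Tv,\,v-u)$. Suppose that

$$u_i[A^Tv]_i\le0\quad\text{and}\quad v_i(v_i-u_i)\le0\qquad\forall\, i. \tag{7}$$

If $v_i\neq0$, the second inequality gives $u_iv_i>0$, and then the first gives $v_i[A^Tv]_i\le0$. Adding over $i$, we get $\langle v,A^Tv\rangle\le0$. Hence $v=0$, and all the products in (7) vanish. This proves (a).

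In (1), the inequalities $z\ge0$ and $-z\ge0$ force $z=0$. Complementarity is then automatic, which proves (b).

On a product set, (2) splits into a condition on $x$ and a condition on $z$, and these are the two conditions in (c). If $z=0$, then (6) gives $Ax\ge0$. So the last assertion follows from (b). □

**Theorem 1.** *Let*

$$A=\begin{bmatrix}1&-2&3\\ 3&1&-2\\ -2&3&1\end{bmatrix}.$$

*For all positive $b,b'\in\mathbb R^3$, the box $[0,b]\times[0,b']$ has a spurious solution whose Euclidean distance from the solution set of LCP($A$) is at least $\min_i b_i/\sqrt{14}$.*

*Proof.* Since $A+A^T=I+ee^T$, Lemma 1 applies. Take indices modulo 3 and let $e_1,e_2,e_3$ be the coordinate vectors. Choose $i$ such that $t=b_i$ is the smallest component of $b$, and define

$$x=t(e_i+e_{i+1}),\qquad z=\min\{t,b'_i\}\,e_i.$$

Then $x\in[0,b]$, and $x$ maximizes $\langle z,\cdot\rangle$ on $[0,b]$ because $x_i=b_i$. Moreover,

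$$[Ax]_i=-t,\qquad [Ax]_{i+1}=4t,\qquad [Ax]_{i+2}=t,$$

so (6) holds. Thus $(x,z)$ is a spurious solution.

Every solution $(\bar x,0)$ of LCP($A$) satisfies $[A(\bar x-x)]_i\ge t$. The rows of $A$ have Euclidean norm $\sqrt{14}$, which gives the bound on the distance. □

Together with suitable auxiliary variables, the point just constructed is a global minimizer, with value zero, of the reformulation in [3]. Enlarging all the bounds does not help, since the distance in Theorem 1 then tends to infinity.

## 3 A lower bound on the width

In Theorem 1, one variable reaches its bound. The others have enough room to make the corresponding component of $Ax$ negative while the remaining components stay positive. To defeat constraints on $k$ variables, we need the same effect for every set of at most $k$ indices. It will come from an orthogonal matrix with the following property.

**Assumption 1.** *$Q\in\mathbb R^{N\times N}$ is orthogonal, $Qe=e$, and $\kappa>0$ satisfies*

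$$\|v\|_1+\|Qv\|_1\ge\kappa\|v\|_2\qquad\forall\, v\in\mathbb R^N. \tag{8}$$

An explicit example exists when $N=4^l$. Let $Q$ be the $l$-th Kronecker power of the $4\times4$ orthogonal matrix $\frac12ee^T-I$. Then $Qe=e$ and the entries of $Q$ are $\pm N^{-1/2}$. As in the uncertainty principle of [9],

$$\|v\|_2^2=\|Qv\|_2^2\le\|Qv\|_\infty\|Qv\|_1\le N^{-1/2}\|v\|_1\|Qv\|_1 .$$

So (8) holds with $\kappa=2N^{1/4}$.

To reach $\kappa$ of order $\sqrt N$ we use Kashin's theorem ([11]; see also [5, Lecture 4]). It states that there is $\gamma_0\in(0,1]$ such that, for every $N$, some orthogonal $U\in\mathbb R^{N\times N}$ satisfies

$$\|v\|_1+\|Uv\|_1\ge\gamma_0\sqrt N\,\|v\|_2\qquad\forall\, v\in\mathbb R^N. \tag{9}$$

The next lemma adds the condition $Qe=e$.

**Lemma 2.** *For every $N$, some matrix $Q$ satisfies Assumption 1 with $\kappa=\gamma_1\sqrt N$, where $\gamma_1=\gamma_0^2/25$.*

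*Proof.* Let $U$ satisfy (9), and let $\sigma$ be uniformly distributed on $\{-1,1\}^N$. The columns of $U$ are unit vectors, so each component of $U^T\sigma$ has fourth moment at most 3. Hence $\|U^T\sigma\|_4^4\le3N$ for some $\sigma$. Changing $\sigma$ to $-\sigma$ if necessary, we also have $\langle e,U^T\sigma\rangle\le0$.

Replace $U$ by $\operatorname{diag}(\sigma)U$, which preserves (9). The vector $w=U^Te$ now satisfies

$$\|w\|_2=\sqrt N,\qquad \|w\|_4\le(3N)^{1/4},\qquad\|e-w\|_2\ge\sqrt{2N}.$$

Put $u=(e-w)/\|e-w\|_2$ and $Q=U(I-2uu^T)$. Then $Q$ is orthogonal, $Qe=Uw=e$, and $\|u\|_4\le2N^{-1/4}$.

Let $\|v\|_2=1$ and $T=(\|v\|_1+\|Qv\|_1)/\sqrt N$. By Hölder's inequality,

$$|\langle u,v\rangle|\le\|u\|_4\|v\|_{4/3}\le2N^{-1/4}\|v\|_1^{1/2}\|v\|_2^{1/2}\le2\sqrt T.$$

Therefore

$$\|Uv-Qv\|_1\le\sqrt N\,\|Uv-Qv\|_2=2\sqrt N\,|\langle u,v\rangle|\le4\sqrt{NT},$$

and (9) gives $\gamma_0\le T+4\sqrt T$. So either $T\ge1$ or $\gamma_0\le5\sqrt T$. In both cases $T\ge\gamma_1$. □

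In the rest of this section, $Q$ and $\kappa$ satisfy Assumption 1 and

$$A=I+\varepsilon Q,\qquad 0<\varepsilon<1,\qquad k=(\varepsilon\kappa/16)^2. \tag{10}$$

The matrix $A$ is positive definite, so Lemma 1 applies. We now show that $x$ and $Ax$ can be prescribed simultaneously on any set of at most $k$ indices, with control of all the other components.

**Lemma 3.** *Let $J\subset\{1,\dots,N\}$ with $|J|\le k$, and let $\alpha_j\in[2,3]$ and $\beta_j\in[-1,0]$ for $j\in J$. Then there is $x\in\mathbb R^N$ such that*

$$x_j=\alpha_j,\qquad [Ax]_j=\beta_j\qquad\text{for } j\in J, \tag{11}$$

$$\tfrac12\le x_i\le\tfrac32,\qquad [Ax]_i>0\qquad\text{for } i\notin J. \tag{12}$$

*Proof.* Let $K$ be the set of vectors $Q\xi-\eta$, where $\xi$ and $\eta$ vanish on $J$ and $\|\xi\|_\infty,\|\eta\|_\infty\le\frac12$. This set is compact and convex. Applying (8) to $Q^Tv$, and the Cauchy–Schwarz inequality on $J$, we obtain for every $v$

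$$\max_{h\in K}\langle v,h\rangle=\frac12\sum_{i\notin J}\big(|[Q^Tv]_i|+|v_i|\big)\ge\frac12(\kappa-2\sqrt k)\|v\|_2\ge\frac{7\kappa}{16}\|v\|_2 .$$

By separation, $K$ contains the Euclidean ball with center $0$ and radius $7\kappa/16=7\sqrt k/\varepsilon$.

Define $u$ and $g$ to be zero outside $J$, with

$$u_j=\alpha_j-1,\qquad g_j=\frac{\beta_j-\alpha_j}{\varepsilon}-1\qquad\text{for } j\in J.$$

Then

$$\|g-Qu\|_2\le(4/\varepsilon+1)\sqrt k+2\sqrt k\le7\sqrt k/\varepsilon.$$

So $g-Qu=Q\xi-\eta$ for some $\xi,\eta$ as above. Put $x=e+u+\xi$. Since $Qe=e$, we have $Qx=e+g+\eta$, and hence

$$Ax=x+\varepsilon(e+g+\eta).$$

On $J$ this gives (11). For $i\notin J$ we get $x_i=1+\xi_i$ and $[Ax]_i=1+\xi_i+\varepsilon(1+\eta_i)$, which gives (12). □

We can now prove the main result. It places no restriction on the number of artificial constraints or on the sizes of their nonzero coefficients.

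**Theorem 2.** *Let $A$ and $k$ be given by (10). No truncation of width at most $k$ is exact for LCP($A$).*

*Proof.* Write the artificial constraints of such a truncation $C$ as

$$\langle a^s,x\rangle+\langle c^s,z\rangle\le1,\qquad s=1,\dots,m, \tag{13}$$

with $a^s,c^s\ge0$. Not all the $a^s$ are zero.

Choose $p\in(2,3)^N$ such that $\langle a^s,p\rangle\ne\langle a^{s'},p\rangle$ whenever $a^s\ne a^{s'}$. This excludes only finitely many hyperplanes. Since $q=0$, a positive multiple of $C$ is exact if and only if $C$ is. So we may assume that $\max_s\langle a^s,p\rangle=1$.

Let $S$ be the set of indices attaining this maximum. By the choice of $p$, the vectors $a^s$ with $s\in S$ are all equal to one vector $a\neq0$. Its support $J$ has at most $k$ elements. Choose $r\in S$ maximizing $\langle c^s,a\rangle$ over $S$, and write $c=c^r$. For $\lambda>0$, put

$$z=\lambda a,\qquad\theta=1-\lambda\langle c,a\rangle .$$

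Consider the point $(\theta p,z)$. For $s\in S$, the left side of (13) equals $\theta+\lambda\langle c^s,a\rangle$. This is at most 1, with equality for $s=r$. For $s\notin S$, the left side tends to $\langle a^s,p\rangle<1$ as $\lambda\to0$. We may therefore fix $\lambda>0$ so small that

$$(\theta p,z)\in C,\qquad\theta p\in[2,3]^N,\qquad\lambda\|a+c\|_\infty\le1 .$$

Apply Lemma 3 with $\alpha_j=\theta p_j$ and $\beta_j=-\lambda(a_j+c_j)$ for $j\in J$. The resulting vector satisfies $0<x\le\theta p$. The coefficients in (13) are nonnegative, so $(x,z)\in C$. Constraint $r$ is still active, because $x$ and $\theta p$ agree on $J$.

Give constraint $r$ the multiplier $\lambda$, and all the others the multiplier zero. Then

$$F(x,z)+\lambda(a,c)=\big(0,\ Ax+\lambda(a+c)\big).$$

By (11), the second block vanishes on $J$, which is the support of $z$. By (12), it is positive outside $J$. So (4) holds, and $(x,z)$ solves VIP($C$). Since $z\ne0$, Lemma 1(b) shows that this solution is spurious. □

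With the matrix $Q$ of Lemma 2, Theorem 2 excludes all widths up to $(\gamma_1/16)^2\varepsilon^2N$. With the explicit Kronecker power, it excludes all widths up to $\varepsilon^2\sqrt N/64$.

The spurious solution in this proof may be close to a true one, because $\lambda$ depends on the constraints. If the variables $z$ are subject only to simple bounds, we can also bound the error from below and allow nonlinear constraints on $x$. This covers, for instance, bounds on the Euclidean norms of overlapping groups of components of $x$.

**Theorem 3.** *Let $A$ and $k$ be given by (10). Let $g_1,\dots,g_m:\mathbb R^N\to\mathbb R$ be convex and nondecreasing on $\mathbb R^N_+$, with $g_s(0)<1$, and suppose that each depends on at most $k$ variables. Assume that*

$$X=\{x\ge0\mid g_s(x)\le1,\ s=1,\dots,m\}$$

*is bounded, and let $L=\max\{t\mid te\in X\}$. Then, for every $b'>0$, VIP($X\times[0,b']$) has a solution at Euclidean distance at least $L/4$ from the solution set of LCP($A$).*

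*Proof.* We have $L>0$. After scaling all the variables by a common factor, we may assume that $L=2$. Some $r$ satisfies $g_r(2e)=1$. Let $J$ be the set of variables on which $g_r$ depends, and let $a$ be a subgradient of $g_r$ at $2e$. Then $a\ge0$ and $a$ vanishes outside $J$. Also $a\ne0$, because $g_r(0)<1$.

Let $z$ be the largest multiple of $a$ such that $z_j\le\min\{b'_j,1\}$ for all $j$. Equality holds at some index $j_0\in J$. Apply Lemma 3 with $\alpha_j=2$ for $j\in J$, with $\beta_{j_0}=-1$, and with $\beta_j=-z_j$ for the other $j\in J$.

The resulting $x$ satisfies $0<x\le2e$, so $x\in X$, and (6) holds. For every $x'\in X$,

$$\langle a,x'-x\rangle=\langle a,x'-2e\rangle\le g_r(x')-1\le0 .$$

By Lemma 1(c), $(x,z)$ solves the truncated problem.

If $(\bar x,0)$ solves LCP($A$), then $[A(\bar x-x)]_{j_0}\ge1$. Since $\|A\|_2\le2$, we get $\|\bar x-x\|_2\ge1/2=L/4$. □

## 4 Sharpness and consequences for general problems

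The matrix $M_A$ of Section 3 is at distance $\varepsilon$, in the spectral norm, from the positive semidefinite matrix $M_I$. We first show that the order $\varepsilon^2N$ of the lower bound is the right one for perturbations of this form.

**Theorem 4.** *Let $0<\varepsilon<1$, $\|A-I\|_2\le\varepsilon$ and $k=\lceil\varepsilon^2N\rceil$. For all $L>0$ and $b'>0$, the truncation of width $k$ defined by*

$$\sum_{j\in J}x_j\le L\quad\text{for all }J\text{ with }|J|=k,\qquad z\le b',$$

*is exact for LCP($A$).*

*Proof.* Suppose that $(x,z)$ is a spurious solution. By Lemma 1(c), $z\ne0$. By (4), there are multipliers $\mu_J\ge0$, vanishing on the inactive constraints, such that

$$\sum_{J\ni j}\mu_J\ge z_j\quad\forall\, j,\qquad\text{with equality if }x_j>0 .$$

So $\mu_J>0$ for some $J$. Its constraint is active, hence $x\ne0$ and $J$ carries $k$ largest components of $x$.

If $j\in J$ and $x_j>0$, then $z_j>0$. By (6), $[Ax]_j<0$, so $x_j<|[(A-I)x]_j|$. At least one such $j$ exists. Consequently,

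$$\frac kN\|x\|_2^2\le\sum_{j\in J}x_j^2<\|(A-I)x\|_2^2\le\varepsilon^2\|x\|_2^2,$$

which contradicts $k\ge\varepsilon^2N$. □

We next show that exact truncations exist for every solvable row-sufficient LCP. For a single artificial constraint, this is close to the classical analysis of ray termination in Lemke's method [2, 7, 8]. We include a proof for completeness.

We use the following known facts about $P_0$-matrices, that is, matrices with nonnegative principal minors.

1. Row-sufficient matrices are $P_0$-matrices [8].
2. The class $P_0$ is preserved by transposition and by adding nonnegative diagonal matrices. If $B\in P_0$ and $d\ne0$, some index satisfies $d_i\ne0$ and $d_i[Bd]_i\ge0$ [7].
3. If $G\in P_0$ and the LCP with matrix $G$ and $q=0$ has only the zero solution, then the LCP with matrix $G$ is solvable for every $q$ [1, 7].

**Lemma 4.** *Let $B$ be row-sufficient, and let $d\ge0$, $d\neq0$, $Bd\le0$. Then there is $v\ge0$, $v\ne0$, supported in the support of $d$, such that $B^Tv\ge0$.*

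*Proof.* Let $E$ be diagonal, with $E_{ii}=1$ if $d_i=0$ and $E_{ii}=0$ otherwise. Then $G=B^T+E$ is a $P_0$-matrix. For every $v\ge0$,

$$\langle d,Gv-e\rangle=\langle Bd,v\rangle-\langle d,e\rangle<0 .$$

So the LCP with matrix $G$ and $q=-e$ has no solution. By fact 3, some nonzero $v\ge0$ satisfies $Gv\ge0$ and $v_i[Gv]_i=0$ for all $i$. Thus $v_i[B^Tv]_i=-E_{ii}v_i^2\le0$ for all $i$. Row-sufficiency gives $Ev=0$, and both conclusions follow. □

**Theorem 5.** *Assume that $M$ is row-sufficient, that (1) is solvable, and that all the entries of $D$ are positive. Then $\{y\ge0\mid Dy\le Le\}$ is exact for all sufficiently large $L$.*

*Proof.* Suppose that there are spurious solutions $y^l$ for a sequence $L_l\to\infty$. Let $\mu^l$ be multipliers as in (4), and put $\nu^l=D^T\mu^l$. Since $y^l$ is spurious, $\mu^l\ne0$. So some artificial constraint is active, and $\|y^l\|_2\to\infty$. Moreover,

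$$\nu^l_i\ge\delta\|\nu^l\|_\infty>0\qquad\forall\, i,$$

where $\delta$ is the ratio of the smallest entry of $D$ to the largest.

Let $\bar y$ solve (1). By (1) and (4),

$$(y^l_i-\bar y_i)\,[M(y^l-\bar y)+\nu^l]_i\le0\qquad\forall\, i. \tag{14}$$

Pass to a subsequence on which the sign pattern of $y^l-\bar y$ is constant. Let $J$ be its support, and let $\Sigma$ be the diagonal matrix of its signs on $J$. The matrix $B=\Sigma M_{JJ}\Sigma$ is row-sufficient, directly from the definition. The vectors $u^l=\Sigma(y^l-\bar y)_J$ are positive, and (14) gives

$$Bu^l\le-\Sigma\nu^l_J. \tag{15}$$

We may also assume that $u^l/\|u^l\|_2\to d$, where $d\ge0$ and $d\ne0$. If $d_i>0$, then $u^l_i\to\infty$, and $y^l\ge0$ forces $\Sigma_{ii}=1$. Hence

$$[Bu^l]_i\le-\delta\|\nu^l\|_\infty<0\qquad\text{whenever }d_i>0. \tag{16}$$

By facts 1 and 2, one of these indices has $[Bd]_i\ge0$. So (16) implies $\|\nu^l\|_\infty/\|u^l\|_2\to0$, and then (15) gives $Bd\le0$.

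Take $v$ from Lemma 4. By (16),

$$0\le\langle B^Tv,u^l\rangle=\langle v,Bu^l\rangle<0,$$

a contradiction. □

Let $W(n)$ be the least integer such that every solvable LCP with a row-sufficient matrix of order $n$ has an exact truncation of width at most $W(n)$. The truncation may depend in any way on $M$ and $q$. For column-sufficient matrices, the corresponding number is 1 by [3, Theorem 1].

**Corollary 1.** *There is an absolute constant $\gamma>0$ such that*

$$\gamma n\le W(n)\le n\qquad\text{for all }n\ge1 .$$

*Moreover, $W(n)\ge2$ for all $n\ge6$.*

*Proof.* Theorem 5 with $D=e^T$ gives $W(n)\le n$.

We claim that $W$ is nondecreasing. Append a zero row and a zero column to $M$, and a zero to $q$. This preserves row-sufficiency and solvability. Given a truncation of the larger problem, delete the last column of $D$. If the resulting truncation has a spurious solution $y$, then $(y,0)$ satisfies (4) with the same multipliers, and is spurious for the larger problem. This proves the claim.

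Theorem 1 now gives $W(n)\ge2$ for $n\ge6$. For $n\ge2$, take $N=\lfloor n/2\rfloor\ge n/3$ and $\varepsilon=1/2$. By Lemma 2 and Theorem 2,

$$W(n)\ge W(2N)>\gamma_1^2N/1024 .$$

Since $W(1)=1$, we may take $\gamma=\gamma_1^2/3072$. □

## 5 Final remarks

The closest earlier result that we know is the two-variable example of [3], which rules out a cube. Theorem 1 rules out all boxes $[0,b]$ for a single problem. Theorem 2 and Corollary 1 determine, up to a constant factor, how many variables the constraints of an exact truncation must involve in the worst case.

On the positive side, artificial problems for column-sufficient matrices also appear in [12], and compactification by a simplex is studied in [4]. Chen and Ye [6] treat solvable $P_0$ problems by smoothing an augmented system. Our lower bounds concern restrictions of the domain with $F$ unchanged, so they do not apply to methods that modify $F$.

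The cyclic obstruction in Theorem 1 was suggested by the geometry of $P$-matrices that are not hidden Minkowski [15]. E.-Nagy and Végh [10] use a similar cyclic matrix to show that row scaling cannot always make the handicap of a sufficient matrix small. The first part of the proof of Lemma 3 is the usual dual form of Kashin's theorem (see [14]), with some coordinates deleted. Linial and Novik [13] used almost Euclidean subspaces in a related way to obtain neighborly centrally symmetric polytopes.

The nonnegativity of the coefficients cannot be dropped from Theorem 2. Let $N\ge2$ and $0<\delta<1$, and consider the constraints

$$x_i-\delta x_{i+1}\le L\quad(\text{indices modulo }N),\qquad z\le b' .$$

They define a compact subset of the orthant. At a solution, the multipliers of the first group satisfy $\mu_i-\delta\mu_{i-1}\ge z_i\ge0$. If $z\ne0$, they are all positive, so $x=Le/(1-\delta)$. The matrices of Theorems 1 and 2 satisfy $Ae>0$, and (6) then gives $z=0$, a contradiction. So this set is exact for those problems. We do not know whether sparse constraints with mixed signs suffice for every solvable row-sufficient LCP, if the set must contain a prescribed bounded part of the orthant.

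Our constant $\gamma$ is very small, and the matrices that give the linear bound are not explicit. The explicit family gives only the order $\sqrt n$. The best constant, an explicit construction of linear order, and the smallest dimension in which all boxes $[0,b]$ can fail remain to be found.

## References

[1] M. Aganagić and R. W. Cottle [1979], A note on $Q$-matrices, *Mathematical Programming* 16, pp. 374–377.

[2] M. Aganagić and R. W. Cottle [1987], A constructive characterization of $Q_0$-matrices with nonnegative principal minors, *Mathematical Programming* 37, pp. 223–231.

[3] R. Andreani and J. M. Martínez [1999], On the solution of bounded and unbounded mixed complementarity problems, preprint, version of November 5, 1999.

[4] R. Andreani and J. M. Martínez [2000], Reformulation of variational inequalities on a simplex and compactification of complementarity problems, *SIAM Journal on Optimization* 10, pp. 878–895.

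[5] K. Ball [1997], An elementary introduction to modern convex geometry, in *Flavors of Geometry*, edited by S. Levy, Cambridge University Press, pp. 1–58.

[6] X. Chen and Y. Ye [2000], On smoothing methods for the $P_0$ matrix linear complementarity problem, *SIAM Journal on Optimization* 11, pp. 341–363.

[7] R. W. Cottle, J.-S. Pang and R. E. Stone [1992], *The Linear Complementarity Problem*, Academic Press, Boston.

[8] R. W. Cottle, J.-S. Pang and V. Venkateswaran [1989], Sufficient matrices and the linear complementarity problem, *Linear Algebra and its Applications* 114/115, pp. 231–249.

[9] D. L. Donoho and P. B. Stark [1989], Uncertainty principles and signal recovery, *SIAM Journal on Applied Mathematics* 49, pp. 906–931.

[10] M. E.-Nagy and L. A. Végh [2026], Handicap reduction for linear complementarity problems, arXiv:2605.10701.

[11] B. S. Kashin [1977], Diameters of some finite-dimensional sets and classes of smooth functions, *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 41, pp. 334–351.

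[12] M. Kojima, N. Megiddo, T. Noma and A. Yoshise [1991], *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer.

[13] N. Linial and I. Novik [2006], How neighborly can a centrally symmetric polytope be?, *Discrete and Computational Geometry* 36, pp. 273–281.

[14] Yu. Lyubarskii and R. Vershynin [2010], Uncertainty principles and vector quantization, *IEEE Transactions on Information Theory* 56, pp. 3491–3501.

[15] W. D. Morris and J. Lawrence [1989], Geometric properties of hidden Minkowski matrices, *SIAM Journal on Matrix Analysis and Applications* 10, pp. 229–232.
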